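# Exact conditions for station keeping of a surface vessel with clipped thrust magnitude and rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual way to respect actuator limits is to design a controller without them and clip its output. This work determines when that is safe for station keeping under a constant disturbance. The vessel has three degrees of freedom, diagonal inertia, Coriolis forces and uncoupled nonlinear drag. The controller is of proportional–derivative (PD) type, which includes backstepping that leaves the nonlinear drag uncancelled. An axis with mass $m$ and linear drag coefficient $d$ converges globally for all magnitude and rate limits if and only if $mk_p\le d(d+k_d)$. For given symmetric limits with magnitude-to-rate ratio $T$, it converges for all drag laws of the class if and only if $k_pT\le k_d$ and $k_pT^2\le3m$. The complete vessel converges for all limits if and only if the first inequality holds on every axis and the surge and sway masses are equal. If these masses differ, then for every tuning there are slow actuators, with slightly unequal up and down rates, that drive the vessel to infinity. For a low-speed vessel with a fast, suitably tuned yaw loop, the yaw authority needed to exclude this is exactly the largest steady Munk moment.

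## 1. Introduction

Uncrewed surface vessels must hold position during inspection, docking and the support of other vehicles. Their thrusters are limited in magnitude and in rate, and the limits differ between axes and between directions. In practice, the output of a PD or backstepping law [2] is often simply clipped.

The authors of [1] object that this carries no stability guarantee, and they build a smooth actuator model into the design instead. Other redesigns use bounded backstepping [3], saturated tracking laws [4], anti-windup [5], disturbance rejection [6] and adaptive performance bounds [7]. These works leave open the question that motivates them: when does clipping actually fail?

Partial answers exist. Magnitude-saturated PD laws with gravity compensation globally stabilize robot manipulators [8], whereas saturated linear feedback cannot globally stabilize three integrators [9]. The authors of [10] analysed one axis with linear drag and a constant-speed servomotor. Loops with rate limits are otherwise studied through periodic solutions [11], describing functions [12], regional estimates [13], or sufficient numerical tests [14, 15]. To our knowledge, no necessary and sufficient conditions are available for a nonlinear vessel with both limits.

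This work first gives two exact rules for one axis. Theorem 1 covers all limits at once. For linear drag and a pure symmetric rate limit, the setting of [10], we regard its inequality as classical, and the multiplier in its proof is of Popov type (see [14]). The additions are magnitude limits, asymmetry and nonlinear drag. Theorem 2 treats a given actuator and needs no knowledge of the drag.

The complete vessel can fail even when every axis is stable. Theorem 3 shows that the hull's own yaw moment can sustain a slow turn whose centre drifts away from the target, whatever the gains. The mechanism resembles the resonant drift of spiral waves [16]. It also occurs for the coupled model and backstepping law of [1]. Theorems 4 and 5 then give exact conditions for the diagonal vessel model.

Section 2 formulates the problem, and Section 3 contains the results and proofs. Section 4 evaluates the conditions for CyberShip II. Section 5 concludes the paper.

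## 2. Problem Formulation

Let $\mathbf p=(x,y)$ and $\psi\in\mathbb R$ be the position and heading errors. As in [1], $\psi$ is not reduced modulo $2\pi$. The body axes are $\mathbf e_1=(\cos\psi,\sin\psi)$ and $\mathbf e_2=(-\sin\psi,\cos\psi)$, and the body velocity is $\nu=(u,v,r)$. With masses $m_j>0$ and $\Delta=m_2-m_1$, the model is [2]

$$
\begin{aligned}
\dot{\mathbf p}&=u\mathbf e_1+v\mathbf e_2,\qquad \dot\psi=r,\\
m_1\dot u&=m_2vr-D_1(u)+\tau_1+b_1,\\
m_2\dot v&=-m_1ur-D_2(v)+\tau_2+b_2,\\
m_3\dot r&=-\Delta uv-D_3(r)+\tau_3+b_3 .
\end{aligned}\tag{1}
$$

The term $\Delta uv$ is the Munk moment.

**Assumption 1.** Each drag law has a locally Lipschitz derivative, with $D_j(0)=0$ and $D_j'\ge D_j'(0)=d_j>0$.

This covers the usual sums of linear, quadratic and cubic drag.

Each channel has a *limiter*, consisting of a compact interval $I$ and two rates $R^+,R^->0$. The endpoints of $I$ are the *stops*. Given the command $\tau_c$, the delivered force is a Lipschitz function with $\tau\in I$ and, almost everywhere, $-R^-\le\dot\tau\le R^+$ and

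$$
\dot\tau=R^+\ \text{ if }\tau<\operatorname{sat}_I\tau_c,\qquad
\dot\tau=-R^-\ \text{ if }\tau>\operatorname{sat}_I\tau_c .\tag{2}
$$

**Assumption 2.** The disturbance $b$ is constant, and $-b_j$ lies in the interior of $I_j$.

The controller is

$$
\begin{aligned}
\tau_{cj}&=-\mathbf e_j^\top(E_j+rF_j)\mathbf p-k_{dj}\nu_j+h_j(\psi,\nu)-\hat b_j,\qquad j=1,2,\\
\tau_{c3}&=-k_{p3}\psi-k_{d3}r+\Delta uv-\hat b_3 .
\end{aligned}\tag{3}
$$

Here $E_j$ is diagonal and positive definite, $k_{pj}=(E_j)_{jj}$ for $j=1,2$, and $F_j$ is any constant matrix. We require $k_{p3}>0$ and $d_j+k_{dj}>0$ for all $j$. The functions $h_j$ are smooth and $2\pi$-periodic in $\psi$. They vanish when $\psi=r=0$ and when $u=v=0$.

The class contains PD control with Munk moment compensation. It also contains the backstepping law $\alpha_2$ of [1] when only the linear drag is cancelled. In that case $E_j=\mathrm{Id}+k_{2j}\operatorname{diag}(k_{11},k_{12})$ and

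$$k_{pj}=1+k_{1j}k_{2j},\qquad k_{dj}=m_jk_{1j}+k_{2j}-d_j .\tag{4}$$

Solutions are understood in the sense of Filippov. The kinetic energy balance shows that $\nu$ is bounded, so solutions exist for all $t\ge0$. The vessel is called *convergent* if $(\mathbf p,\psi,\nu,\tau+b)\to0$ along every solution.

**Problem 1.** Find the gains for which one axis is convergent for all limiters, or for a given limiter and all drag laws.

**Problem 2.** Find the hulls, gains and yaw authority for which the vessel is convergent regardless of the remaining limits.

## 3. Main Results

### 3.1. Disturbance observer

The observer used in [1], fed with the delivered force, gives $\dot{\tilde b}=-K_0\tilde b$ for $\tilde b=b-\hat b$, where $K_0$ is positive definite. Add $b$ to $\tau$, to $\tau_c$ and to the ranges. From now on, therefore, $b=0$, each $I_j$ contains $0$ in its interior, and $-\hat b$ in (3) is replaced by the exponentially decaying signal $\tilde b$. All ranges below are these shifted ranges.

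### 3.2. One axis with arbitrary limits

Consider the axis

$$\dot q=v,\qquad m\dot v=\tau-D(v)+w_1,\qquad \tau_c=-k_pq-k_dv+w_2,\tag{5}$$

with $k_p>0$, $d+k_d>0$ and limiter (2). It is called *convergent* if $(q,v,\tau)\to0$ along every solution, whenever $w_1,w_2$ and their derivatives decay exponentially. All counterexamples below have $w_1=w_2=0$.

The signals $v$ and $a=\dot v$ are bounded, the mismatch $\sigma=\tau_c-\tau$ is Lipschitz, and

$$m\dot a=\dot\tau-D'(v)a+\dot w_1 .\tag{6}$$

On a maximal interval where $\sigma\neq0$, the force moves at full rate in the direction of $\sigma$ and rests if it reaches a stop. We call the moving part a *ramp*. Off the ramps, $\sigma\dot\tau=\dot\sigma\dot\tau=0$ almost everywhere.

Integrals without limits are over $[0,t]$, and $O(1)$ means bounded in $t$. Index the ramps in $[0,t]$ by $n$, with rate $R_n$, duration $L_n$ and final mismatch $\sigma_n$. Every ramp starting after time $0$ starts with $\sigma=0$, so

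$$\int\dot\sigma\dot\tau=\sum_nR_n|\sigma_n|+O(1).$$

By (5) and (6),

$$\int a\dot\tau=\int D'a^2+O(1),\qquad \int v\dot\tau=-\int a\tau+O(1)=-m\int a^2+O(1).\tag{7}$$

Since $\dot\sigma=-k_pv-k_da-\dot\tau+\dot w_2$, we obtain

$$\sum_nR_n|\sigma_n|=\int\big[(mk_p-k_dD')a^2-\dot\tau^2\big]+O(1).\tag{8}$$

**Lemma 1.** *If $\int_t^{t+1}\dot\tau^2\to0$, then $(q,v,\tau)\to0$.*

*Proof.* Equation (6) gives $a\to0$, and hence $D(v)-\tau\to0$. Suppose that $\limsup\tau>2\delta>0$. At late times with $\tau\ge\delta$, the derivative $\dot\tau_c=-k_pv-k_da+\dot w_2$ is below a negative constant. If $\tau\ge\delta$ held at all late times, then $\tau_c\to-\infty$, contradicting (2). So $\tau$ passes from $\delta$ to $2\delta$ infinitely often.

During a late passage no upward ramp can start, because $\dot\sigma<0$ on such a ramp. Outside upward ramps, $\dot\tau\le0$. The whole passage therefore lies in one ramp, which contradicts the hypothesis. The same argument applies to negative values, so $\tau,v\to0$.

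Finally, $\sigma$ is Lipschitz and $\tau$ stays away from the stops. If $\sigma\not\to0$, there would be infinitely many ramps of duration bounded below. Hence $\sigma\to0$ and $q\to0$. ∎

**Theorem 1.** *The axis (5) is convergent for every limiter if and only if*

$$mk_p\le d(d+k_d).\tag{9}$$

*If (9) fails, convergence fails for symmetric limiters of arbitrarily small range.*

*Proof.* *Sufficiency.* By (7),

$$\int\dot\tau^2=\int(\dot\tau-da)^2+\int(2dD'-d^2)a^2+O(1).$$

The left side of (8) is nonnegative, so

$$\int(\dot\tau-da)^2+\int\big[(k_d+2d)(D'-d)+d(d+k_d)-mk_p\big]a^2\le O(1).$$

Thus $\dot\tau-da\in L^2$ and $(D'-d)a\in L^2$. By (6), $\dot a\in L^2$, so the oscillation of $a$ over windows of any fixed length tends to zero. As $v$ is bounded, this forces $a\to0$. Lemma 1 now applies.

*Necessity.* Let $\ell=(mk_p-dk_d-d^2)/d^2>0$. Take $I=[-RT,RT]$ and $R^\pm=R$, with $T$ large and then $R$ small. Start with $\tau=RT$ and $a=\sigma=0$. For any admissible force we then have $|D(v)|\le RT$, $|a|\le R/d$ and $|\dot a|\le3R/m$.

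Substituting $dv=\tau-ma+O(R^2)$ and $da=\dot\tau-m\dot a+O(R^2)$ gives

$$-\dot\sigma=\frac{k_p}{d}\tau-\ell\dot\tau+m(1+\ell)\dot a+O(R^2).$$

Let the force descend at full rate from the upper stop, starting with $\sigma=0$. After time $s\in(0,2T]$,

$$-\frac{\sigma}{R}\ge\frac{k_p}{2d}s(2T-s)+\frac\ell2s-C\min(s,1),$$

where $C$ is independent of $T$. For large $T$ this is positive: use the first term when $s\le T$ and the second when $s\ge T$.

The descent thus obeys (2) all the way to the lower stop. The force rests there until $\sigma=0$, and the mirrored argument then returns it to the upper stop. Repeating this gives a solution with $\tau\not\to0$. ∎

### 3.3. One axis with given limits

Condition (9) is restrictive for a lightly damped hull. A known actuator permits higher gains. The following estimate on a single ramp is the key step.

**Lemma 2.** *Let $0<L\le2\theta$ and $\kappa(s)=s(L-s)/2$. If $a=\dot v=\mu+\dot\kappa-D(v)$ on $[0,L]$, with $\mu$ constant, then*

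$$\int_0^L\big[(v+\theta a)\dot\kappa-D(v)v-\theta^2D'(v)a^2\big]\,ds<(\theta+|\mu|)\frac{L^3}{12}.$$

*Proof.* All integrals in $s$ are over $[0,L]$ unless indicated. Put $\phi=D(v)$ and $z_0=\max(\mu,0)$, so that $\dot a=-1-\dot\phi$. Integration by parts and $\int\kappa=L^3/12$ give

$$\int(v+\theta a)\dot\kappa=(\theta-\mu+z_0)\frac{L^3}{12}+\int\kappa(\phi-z_0)+\theta\int\kappa\dot\phi .$$

Since $z_0-\mu\le|\mu|$ and $\phi v\ge(\phi-z_0)_+v$, it suffices to prove

$$\int\kappa(\phi-z_0)+\theta\int(\kappa-\theta a)\dot\phi<\int(\phi-z_0)_+v .\tag{10}$$

At a zero of $a$ we have $\dot a=-1$. Hence $\phi$ is nonconstant, and it first increases and then decreases, with either phase possibly absent. Each nonempty set $J_z=\{\phi>z\}$ is therefore an interval, with ends $t_1<t_2$. Define

$$B(z)=\theta(\kappa-\theta a)(t_1)\,\mathbf 1_{t_1>0}-\theta(\kappa-\theta a)(t_2)\,\mathbf 1_{t_2<L},$$

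and $B(z)=0$ if $J_z$ is empty. The second term of (10) equals $\int_{\mathbb R}B(z)\,dz$. Integrating over levels, it is enough to show

$$\text{(i) }\ B(z)+\int_{J_z}(\kappa-v)\le0\ \text{ for }z>z_0,\qquad
\text{(ii) }\ B(z)\le\int_{[0,L]\setminus J_z}\kappa\ \text{ for }z<z_0,$$

with strict inequality when $\min\phi<z<\max\phi$. Both hold if $J_z$ is empty. Note that $v>0$ on $J_z$ in (i).

*Case 1: $0<t_1<t_2<L$.* Put $l=t_2-t_1$ and $\xi=(t_1+t_2-L)/2<\theta$. Since $\phi(t_1)=\phi(t_2)$, we have $a(t_1)-a(t_2)=l$. Also $\kappa(t_1)-\kappa(t_2)=\xi l$. Thus $B=\theta(\xi-\theta)l<0$, which gives (ii). Concavity gives $\int_{J_z}\kappa\le l(\theta^2-\xi^2)/2$. Hence $B+\int_{J_z}\kappa\le-l(\theta-\xi)^2/2<0$, which gives (i).

*Case 2: $t_1=0$.* If $t_2<L$, then $a(t_2)\le0$. So $B\le0$ in all cases, which gives (ii). For $z>z_0$ we have $a<\dot\kappa$ on $J_z$, and therefore $\kappa-v<\kappa(t_2)$ there. This proves (i) if $t_2=L$. Otherwise $-a(t_2)\ge(t_2-L/2)_+$, and the left side of (i) is less than

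$$(t_2-\theta)\kappa(t_2)-\theta^2(t_2-L/2)_+ .$$

This is nonpositive because $\kappa\le\theta^2$ and $\theta\ge L/2$.

*Case 3: $t_1>0$ and $t_2=L$.* On $J_z$ we have $a(s)\le a(t_1)-(s-t_1)$, while $\int_{J_z}a\ge0$. Hence $a(t_1)\ge(L-t_1)/2$. As $a(t_1)=\mu-z+L/2-t_1$, this forces $z<\mu$, so only (ii) is needed. We have

$$B\le\tfrac12\theta(t_1-\theta)(L-t_1).$$

This is nonpositive if $t_1\le\theta$. If $t_1>\theta$, the arithmetic–geometric mean inequality gives $B\le L^3/54<L^3/24\le\int_0^{t_1}\kappa$. ∎

**Theorem 2.** *Let $k_d\ge0$, and put $T=|I|/(2\min(R^+,R^-))$, where $|I|$ is the length of the range.*

*(a) If the range is symmetric about zero and $R^+=R^-$, the axis is convergent for every drag law satisfying Assumption 1 if and only if*

$$k_pT\le k_d\qquad\text{and}\qquad k_pT^2\le3m.\tag{11}$$

*(b) For an arbitrary limiter, $k_pT\le k_d$ and $k_pT^2\le3m/2$ are sufficient.*

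*Proof.* Divide forces and gains by $m$, so that $m=1$. Put $\theta=k_d/k_p$, $\rho=1/k_p$ and

$$S=-\rho\sigma=q+\theta v+\rho\tau-\rho w_2 .$$

*Sufficiency.* Every ramp has $L_n\le2T\le2\theta$. Integration by parts gives

$$\sum_nR_n\int_n|S|=-\int S\dot\tau=-S(t)\tau(t)+\int\big[D(v)v+\theta a^2\big]+O(1),$$

where $\int_n$ denotes the integral over ramp $n$. The product $S\tau$ is bounded above: it is nonpositive off the ramps, and $S$ is bounded on ramps because their duration is bounded. Write $S_n=-\rho\sigma_n$ and subtract $\theta\rho$ times (8). This yields

$$\sum_nR_n\Big(\int_n|S|-\theta|S_n|\Big)\ge\int\big[D(v)v+\theta^2D'a^2+\theta\rho\dot\tau^2\big]-O(1).\tag{12}$$

We now bound each term on the left. Take a ramp starting with $S=0$. Divide $q,v,\tau$ by $R_n$, reversing signs if necessary and rescaling the drag law accordingly. Then $S>0$ and $\tau=\mu+\dot\kappa$ on the ramp, with $L=L_n$. Apart from the term due to $\dot w_2$,

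$$\int_0^LS=\frac L2S(L)+\int_0^L(v+\theta a)\dot\kappa .\tag{13}$$

Write $L=2T\zeta$, with $\zeta\le1$. In (a), $|\mu|\le T(1-\zeta)$. In (b), $|\mu|\le T(2-\zeta)$. Therefore $(\theta+|\mu|)L^2/12$ is at most

$$\theta\rho\,\zeta^2(2-\zeta)\ \text{ in (a)},\qquad \theta\rho\,\zeta^2(3-\zeta)/2\ \text{ in (b)}.$$

Both are at most $\theta\rho$, and at most $\theta\rho/2$ when $L\le T$.

When $T\le L\le2T$, the gap in Lemma 2 is bounded below. Indeed, it is positive and continuous in $(L,\mu,v(0))$, and these data lie in a compact set. Replacing $v$ by the solution with $w_1=0$ and the same initial value changes the integrals by $O(\int_n|w_1|)$. Hence Lemma 2 and (13) give constants $c,C>0$ such that, before the rescaling by $R_n$,

$$R_n\Big(\int_n|S|-\theta|S_n|\Big)\le\int_n\big[D(v)v+\theta^2D'a^2+\theta\rho\dot\tau^2\big]-cL_n+C\int_n(|w_1|+|\dot w_2|).$$

A ramp starting at time $0$ contributes only $O(1)$. Comparison with (12) shows that $\sum_nL_n$ is bounded, and so is the integral of $\dot\tau^2$ off the ramps. Thus $\dot\tau\in L^2$, and Lemma 1 applies.

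*Necessity in (a).* Scale so that $R=1$, and let $D(v)=dv$. Start with $\tau=T$, $S=0$ and $v=v_0$. Descend to $-T$, and rest there until $S=0$ again. Denote the final velocity by $-v_1$.

For $d=0$, direct integration along the descent gives

$$\frac{S(s)}s=v_0-\rho+\theta T+\frac{(T-\theta)s}2-\frac{s^2}6 .$$

This is concave in $s$. It is positive on $[0,2T]$ when $v_0>\rho-\min(\theta T,T^2/3)$. In that case, integration over the resting phase gives $v_1+\theta T>0$ and

$$(v_1+\theta T)^2-(v_0+\theta T)^2=4T\big[(T-\theta)v_0+T(T^2/3-\rho)\big].$$

Suppose (11) fails. If $T>\theta$, choose $v_*$ large. Otherwise $\theta\ge T$ and $T^2>3\rho$, and we choose $v_*=0$. For $v_0=v_*$, the descent obeys (2) and $v_1>v_*$. Both facts persist for small $d>0$.

For such $d$, the descent has $\dot S=(1-\theta d)v+\theta\tau-\rho$, so it also obeys (2) for every $v_0\in[v_*,T/d]$. At the stop, $S$ is strictly concave and tends to $-\infty$. Thus $v_1$ depends continuously on $v_0$. Since $v_1<T/d$, the intermediate value theorem gives $v_1=v_0$ for some $v_0$. By symmetry, this is half of a nonconstant periodic solution. ∎

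### 3.4. Escape of the complete vessel

We say that the vessel *escapes* if there is a nonempty relatively open set of initial states from which every solution has $\liminf|\mathbf p(t)|/t>0$. Identify the plane with $\mathbb C$. For $\lambda>1$, put

$$\chi=\chi_1+\mathrm i\chi_2=\lambda\sin\frac\pi\lambda+\mathrm i\Big(2+\lambda-\lambda\cos\frac\pi\lambda\Big).$$

Both $\chi_1$ and $\chi_2$ are positive.

The next lemma allows general velocity dynamics $\dot\nu=f(\nu)+M^{-1}\tau$. A *stable turn* is an equilibrium $(\nu^*,\tau^*)$ such that $r^*>0>\tau_3^*$, $\tau_1^*\tau_2^*\ne0$, $f'$ is Lipschitz near $\nu^*$, and $A=f'(\nu^*)$ is Hurwitz. For such a turn, define

$$V^*=u^*+\mathrm iv^*,\qquad Q=(1,\ \mathrm i,\ -V^*/r^*)\,(A+\mathrm ir^*\mathrm{Id})^{-1},\qquad G_j=\mathrm i^{1-j}(QM^{-1})_j .$$

**Lemma 3.** *Consider a stable turn for which each $\tau_j^*$ is a stop. Suppose that $H_j=E_j+r^*F_j$ is invertible for $j=1,2$, and that, for $\nu$ near $\nu^*$ and $|\tilde b|\le1$,*

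$$|\tau_{cj}+\mathbf e_j^\top(E_j+rF_j)\mathbf p|\le C,\qquad \tau_{c3}\le-k_{p3}\psi+C(1+|\mathbf p|).$$

*Suppose also that, for one $k\in\{1,2\}$,*

$$\langle E_kZ,\ \chi G_k\,H_kZ\rangle>0\qquad\text{for all }Z\ne0.\tag{14}$$

*Let channel $k$ have rate $\epsilon$ away from $\tau_k^*$ and rate $\lambda\epsilon$ towards it. Let the other translational channel have the corresponding rates $\epsilon^2$ and $\lambda\epsilon^2$. For any yaw rates, the vessel escapes if $\epsilon$ is small enough.*

*Proof.* Write $\tilde\nu=\nu-\nu^*$, $s_j=\operatorname{sgn}\tau_j^*$ and $\delta_j=|\tau_j-\tau_j^*|$. Start with $|\tilde\nu|,\delta_j<\epsilon^3$, with $|\mathbf p|>\epsilon^{-2}$, with $\tilde b$ small, and with $\psi$ larger than a large constant times $|\mathbf p|$. Consider the maximal time interval on which

$$|\tilde\nu|<\sqrt\epsilon,\qquad|\mathbf p|>1/\epsilon,\qquad\tau_{c3}<\tau_3^* .\tag{15}$$

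On this interval $\delta_3\le\epsilon^3$.

*The forces remain near their stops.* For $j=1,2$, let $\varphi_j=\arg(s_j\mathbf e_j)-\arg(H_j\mathbf p)$. Then

$$\dot\varphi_j=r^*+O(\epsilon+|\tilde\nu|),\qquad s_j(\tau_{cj}-\tau_j)=-|H_j\mathbf p|\big(\cos\varphi_j+O(\epsilon+|\tilde\nu|)\big).\tag{16}$$

In each revolution, $\delta_j$ can therefore increase for a time at most $\pi/r^*+o(1)$. It is then driven towards zero, at $\lambda$ times that rate, for a time at least $\pi/r^*-o(1)$. Since $\lambda>1$, it returns to zero in every complete revolution.

Thus $\delta_k=O(\epsilon)$, and the other two deviations are $O(\epsilon^2)$. As $A$ is Hurwitz, $\tilde\nu=O(\epsilon)$. Inserting this in (16) locates the switching times to within $O(\epsilon)$. After the first two revolutions,

$$\delta_k=\frac\epsilon{r^*}W(\varphi_k)+O(\epsilon^2).$$

Here $W$ is $2\pi$-periodic. It rises from zero with slope $1$ on $[-\pi/2,\pi/2]$, falls to zero with slope $-\lambda$, and then stays at zero. Integration by parts gives $\int_0^{2\pi}W(\varphi)e^{\mathrm i\varphi}d\varphi=\chi$.

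*The centre of the turn drifts outwards.* Define

$$Z=\mathbf p+e^{\mathrm i\psi}\big(\mathrm iV^*/r^*-Q\tilde\nu\big),$$

so that $Z-\mathbf p=O(1)$. The definition of $Q$ cancels all terms of $\dot Z$ that are linear in $\tilde\nu$. What remains is

$$\dot Z=-e^{\mathrm i\psi}QM^{-1}(\tau-\tau^*)+O(\epsilon^2)=G_k\delta_ke^{\mathrm i\varphi_k}\frac{H_kZ}{|H_kZ|}+O(\epsilon^2).$$

Each revolution after the first two therefore changes $Z$ by

$$\frac{\epsilon}{(r^*)^2}\,\chi G_k\frac{H_kZ}{|H_kZ|}+O(\epsilon^2).$$

By (14) and convexity of the norm, $(Z^\top E_kZ)^{1/2}$ increases by at least $c\epsilon$ in each such revolution, for some $c>0$.

Meanwhile $|Z|$ grows by at most $O(\epsilon)$ per revolution, and $\psi$ grows by about $2\pi$. None of the inequalities (15) can therefore become an equality. They hold for all time, and $|\mathbf p|$ grows linearly. ∎

**Theorem 3.** *Fix any $\lambda>1$ and any admissible gains.*

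*(a) Consider (1)–(3). Suppose that $\Delta u_0v_0$ is a stop of $I_3$ and that*

$$|\Delta|\big(m_2v_0^2/d_1+m_1u_0^2/d_2\big)<d_3.\tag{17}$$

*Then, for any yaw rates, there are surge and sway limiters for which the vessel escapes. In each, the two rates differ by the factor $\lambda$. Their ranges can be placed in any open intervals containing $\{0,D_1(u_0)\}$ and $\{0,D_2(v_0)\}$, respectively.*

*(b) Consider the coupled model $M\dot\nu+C(\nu)\nu+D(\nu)\nu=\tau$ of [1], with its backstepping law $\alpha_2$. Put $D_0=D(0)$. If $-M^{-1}D_0$ is Hurwitz and $(D_0)_{32}\neq0$, there are three limiters for which the vessel escapes. The surge and sway rates again have ratio $\lambda$.*

*Proof.* (a) After a reflection we may assume that $\Delta u_0v_0<0$. The Jacobian $A_0$ of the velocity dynamics at $(u_0,v_0,0)$ has an eigenvalue $s$ with $\operatorname{Re}s\ge0$ only if

$$\Lambda(s):=m_3s+d_3+\Delta\Big(\frac{m_2v_0^2}{m_1s+D_1'(u_0)}-\frac{m_1u_0^2}{m_2s+D_2'(v_0)}\Big)=0 .$$

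By (17), $\operatorname{Re}\Lambda(s)>0$ on that half-plane. So $A_0$ is Hurwitz and $\Lambda(0)>0$.

For small $r^*>0$, take $u^*=u_0$, and define $v^*$ by $\Delta u_0v^*+D_3(r^*)=\Delta u_0v_0$. Use the equilibrium forces

$$\tau_1^*=D_1(u^*)-m_2v^*r^*,\qquad \tau_2^*=D_2(v^*)+m_1u^*r^*$$

as stops, and place the opposite stops close to zero. This is a stable turn. As $r^*\to0$,

$$r^*G_j\to-\mathrm i^{1-j}(u_0+\mathrm iv_0)(A_0^{-1}M^{-1})_{3j},\qquad M=\operatorname{diag}(m_j).$$

Solving the linearized equilibrium equations gives

$$(A_0^{-1}M^{-1})_{31}=\frac{\Delta v_0}{D_1'(u_0)\Lambda(0)},\qquad (A_0^{-1}M^{-1})_{32}=\frac{\Delta u_0}{D_2'(v_0)\Lambda(0)} .$$

Hence, for $j=1$ and $j=2$ respectively, the limit of $\operatorname{Re}(\chi r^*G_j)$ is a positive multiple of

$$-\chi_1\Delta u_0v_0+\chi_2\Delta v_0^2\qquad\text{and}\qquad-\chi_1\Delta u_0v_0-\chi_2\Delta u_0^2 .$$

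The first is positive if $\Delta>0$, and the second if $\Delta<0$. Choose $k$ accordingly. Since $H_k\to E_k$, condition (14) holds for small $r^*$, and Lemma 3 applies.

(b) In this model, $M$ and $D_0$ split into a surge block and a sway–yaw block. The other terms are of at least second order and are polynomial in each open orthant. The backstepping command satisfies the bounds of Lemma 3, with $E_j$ as in Section 2 and $F_j$ the constant matrices arising from $M\dot\alpha_1$.

Take $\nu^*=s\nu^0$, with $\nu^0=(u,v,1)$ and $s>0$ small. Since $(D_0)_{32}\ne0$, we can choose $v\ne0$ with $(D_0\nu^0)_3<0$ and $(D_0\nu^0)_2\ne0$. For $u\ne0$, the equilibrium force $\tau^*=sD_0\nu^0+O(s^2)$ gives a stable turn, because $A\to-M^{-1}D_0$. Use its components as stops. As $s\to0$,

$$G_2\to-(D_0^{-1})_{22}-\mathrm i(u+\mathrm iv)(D_0^{-1})_{32}.$$

The limit of $\operatorname{Re}(\chi G_2)$ is affine in $u$, with slope $\chi_2(D_0^{-1})_{32}\neq0$. Choose $u\ne0$ to make it positive. Then (14) holds with $k=2$ for small $s$. ∎

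### 3.5. Exact conditions for the complete vessel

We return to (1)–(3). Its $j$-th axis is (5) with the data $m_j,D_j,k_{pj},k_{dj}$ and the $j$-th limiter.

**Lemma 4.** *Suppose the surge and sway axes are convergent. If a solution has $(\psi,r)\to0$ and eventually $\tau_3=\tau_{c3}$, then $(\mathbf p,\nu,\tau)\to0$.*

*Proof.* Eventually

$$m_3\dot r=-D_3(r)-k_{p3}\psi-k_{d3}r+\tilde b_3 .$$

The linearization is Hurwitz, so $\psi,r,\dot r$ decay exponentially. Also $\nu$ and $\dot\nu$ are bounded, and $|\mathbf p|=O(1+t)$.

Put $q=x+\int_t^\infty(\dot x-u)$, so that $\dot q=u$ and $q-x$ decays exponentially. The surge motion satisfies (5) with $w_1=m_2vr$ and $w_2=\tau_{c1}+k_{p1}q+k_{d1}u$. By (3) and the conditions on $h_1$, both signals and their derivatives decay exponentially. Hence $(x,u,\tau_1)\to0$. Sway is treated in the same way, and then $\tau_3=\tau_{c3}\to0$. ∎

**Theorem 4.** *The vessel (1)–(3) is convergent for every choice of the three limiters if and only if*

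$$m_1=m_2\qquad\text{and}\qquad m_jk_{pj}\le d_j(d_j+k_{dj}),\quad j=1,2,3.$$

*If $m_1\ne m_2$, then for every choice of gains there are limiters for which it escapes.*

*Proof.* If $\Delta\ne0$, choose small nonzero $u_0,v_0$, make $\Delta u_0v_0$ a yaw stop, and apply Theorem 3(a).

With $\tilde b=0$, every unperturbed solution of one axis is a solution of the vessel with the other coordinates zero. So the three inequalities are necessary by Theorem 1.

Conversely, if $\Delta=0$, the yaw motion is an instance of (5). By Theorem 1, $(\psi,r,\tau_3)\to0$. Then $\tau_{c3}$ and $\dot\tau_{c3}$ tend to zero, so (2) gives $\tau_3=\tau_{c3}$ after a finite time. Theorem 1 and Lemma 4 complete the proof. ∎

Ship-shaped hulls have $m_1\neq m_2$, so they need enough yaw authority. To quantify it, fix rated ranges $\bar I_1,\bar I_2$ and the yaw range $I_3$. Let

$$\mathcal B=\{(u,v):D_1(u)\in\bar I_1,\ D_2(v)\in\bar I_2\}$$

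be the box of steady velocities. Choose $P$ such that

$$m_1u\,(\tau_1-D_1(u))+m_2v\,(\tau_2-D_2(v))<0\tag{18}$$

whenever $|(m_1u,m_2v)|\ge P$ and $\tau_j\in\bar I_j$. By Assumption 1, such a $P$ exists, and it can be taken arbitrarily small when the rated ranges are small. Put

$$g=|\Delta|P^2\Big(\frac1{m_2d_1}+\frac1{m_1d_2}\Big).$$

**Theorem 5.** *Suppose that $m_3s^2+(d_3+k_{d3})s+k_{p3}$ has a real root $-\alpha$ with $m_3\alpha\le d_3$. There is a number $R^*$, depending only on the hull, the yaw gains and $\bar I_1,\bar I_2,I_3$, such that the following hold when both yaw rates exceed $R^*$.*

*(a) Suppose that $\pm\Delta P^2/(2m_1m_2)$ lie in the interior of $I_3$. If $I_j\subset\bar I_j$ for $j=1,2$ and the surge and sway axes are convergent, then the vessel is convergent.*

*(b) Suppose that the low-speed condition $2g<m_3\alpha$ holds. The vessel is convergent for all surge and sway limiters with $I_j\subset\operatorname{int}\bar I_j$ if and only if (9) holds in surge and sway and*

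$$\Delta uv\in I_3\qquad\text{for all }(u,v)\in\mathcal B.\tag{19}$$

*Proof.* The left side of (18) is the derivative of $\frac12|(m_1u,m_2v)|^2$. So eventually $|(m_1u,m_2v)|\le P$, and then $|\Delta uv|\le|\Delta|P^2/(2m_1m_2)$. By (1), $r$ and $\dot\nu$ also have ultimate bounds that depend only on the stated data. Consequently there is such a bound $R^*$ for $\limsup|\dot\tau_{c3}|$. If the yaw rates exceed it, then $\tau_3=\operatorname{sat}_{I_3}\tau_{c3}$ after a finite time. We work after that time.

*Splitting the Munk moment.* Write $\Delta uv=N+n$. In (a), take $n=0$.

For sufficiency in (b), take $N=\Delta\bar u\bar v$. Here $(\bar u,\bar v)$ is the projection of $(u,v)$ on the steady velocity box of the actual ranges $I_1,I_2$. The distances $\xi_1=|u-\bar u|$ and $\xi_2=|v-\bar v|$ satisfy

$$m_j\dot\xi_j\le-d_j\xi_j+P|r|,\qquad |n|\le|\Delta|P\,(\xi_1/m_2+\xi_2/m_1).$$

Therefore

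$$\int|n|\le g\int|r|+O(1).\tag{20}$$

In both cases $N$ stays in a compact subset of the interior of $I_3$. In (b), this follows from (19) and $I_j\subset\operatorname{int}\bar I_j$.

*Recovering the heading.* Let $Y=-k_{p3}\psi-k_{d3}r$. The maps $\operatorname{sat}_{I_3}$ and $\operatorname{sat}_{I_3}-\mathrm{id}$ are $1$-Lipschitz, so

$$m_3\dot r=-D_3(r)+\gamma Y+n',\qquad |n'|\le|n|+|\tilde b_3|,\tag{21}$$

where $\gamma Y=\operatorname{sat}_{I_3}(N+Y)-N$. Here $\min(1,\delta/|Y|)\le\gamma\le1$ for a fixed $\delta>0$.

Let $-\beta<0$ be the other root of the yaw polynomial, and put $z=r+\alpha\psi$. Equation (21) becomes

$$\dot r=-\alpha r-\gamma\beta z-\omega r+n'/m_3,\qquad \dot z=-\gamma\beta z-\omega r+n'/m_3,$$

where

$$\omega=\frac{D_3(r)/r-\gamma d_3}{m_3}-(1-\gamma)\alpha\ \ge\ (1-\gamma)\Big(\frac{d_3}{m_3}-\alpha\Big)\ge0 .$$

Since $(\operatorname{sgn}r+\operatorname{sgn}z)(\gamma\beta z+\omega r)\ge0$,

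$$\frac d{dt}\big(|r|+|z|\big)\le-\alpha|r|+\frac2{m_3}|n'| .$$

In (a) this gives $r\in L^1$ directly. In (b) it does so by (20) and $2g<m_3\alpha$. Hence $n'\in L^1$, $r\to0$, $n\to0$, and $\psi$ has a limit.

If that limit were nonzero, $\gamma Y$ would eventually keep one sign and stay away from zero. Then (21) would make $r$ unbounded. So $\psi\to0$, and eventually $\tau_3=\tau_{c3}$. Lemma 4 proves (a). Together with Theorem 1, it also proves sufficiency in (b).

*Necessity in (b).* Inequality (9) is necessary by Theorem 1, as in the proof of Theorem 4. Suppose (19) fails. Scaling a violating point towards the origin gives $(u_0,v_0)\in\operatorname{int}\mathcal B$ for which $\Delta u_0v_0$ is a yaw stop.

By (18), $|(m_1u_0,m_2v_0)|<P$. The left side of (17) is thus at most $g<d_3$. Theorem 3(a) now gives limiters inside the rated ranges for which the vessel escapes. ∎

**Remark.** Convergence can also fail with symmetric limits and arbitrarily fast actuators. Take linear drag, $\Delta>0$, $E_j=k_p\mathrm{Id}$, $F_j=0$ and $h_j=0$. Suppose that $m_1k_p>d_2(d_1+k_{d1})$.

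Choose $(d_1+k_{d1})/k_p<c<m_1/d_2$, then $u>0$ with $\Delta cu^2>d_3$, then $r>0$ small. Put $v=-cur$. The steady forces are

$$\tau^*=\big(d_1u+m_2cur^2,\ (m_1-d_2c)ur,\ (d_3-\Delta cu^2)r\big).$$

On the circle $\mathbf p=-\mathrm ie^{\mathrm i\psi}(u+\mathrm iv)/r$, the commands are $\tau_{c1}=(k_pc-k_{d1})u$ and $\tau_{c2}=k_pu/r+k_{d2}cur$. These exceed $\tau_1^*$ and $\tau_2^*$, which are positive. For $\psi\ge0$ we also have $\tau_{c3}<\tau_3^*<0$. With $I_j=[-|\tau_j^*|,|\tau_j^*|]$, the vessel therefore circles the target forever.

## 4. Application to CyberShip II

We evaluate the conditions with the parameters tabulated in [1], using the gains of its magnitude-and-rate experiment. The limits there are $5$ in magnitude and $4$ in rate, so $T=1.25$ s. Dropping the sway–yaw coupling terms and using (4) gives the following rounded values.

| Axis | $m$ | $d$ | $k_p$ | $k_d$ | $mk_p$ | $d(d+k_d)$ | $k_pT$ | $k_pT^2$ |
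|---|---|---|---|---|---|---|---|---|
| Surge | 25.8 | 0.72 | 1.04 | 1.79 | 26.8 | 1.82 | 1.30 | 1.63 |
| Sway | 33.8 | 2.00 | 1.06 | 1.68 | 35.8 | 7.35 | 1.33 | 1.66 |
| Yaw | 1.76 | 1.90 | 1.25 | 3.19 | 2.20 | 9.67 | 1.56 | 1.95 |

Surge and sway violate (9), so some limiters destabilize them. With the stated limiters, however, all three axes satisfy Theorem 2(b). Each axis is therefore convergent for every drag law and every constant disturbance allowed by our assumptions.

For the vessel, take $b=0$ and the tabulated drag, including the cubic surge term. The two terms of (18) are at most $47$ and $22$. The first is below $-23$ for $|u|\ge0.9$, and the second is below $-49$ for $|v|\ge0.45$. Thus $P=28$ is admissible, and $\Delta P^2/(2m_1m_2)<3.6<5$.

The yaw polynomial has the root $-\alpha\approx-0.27$, with $m_3\alpha<d_3$. By Theorem 5(a), the diagonal model is convergent if its yaw actuator is fast enough. We have not shown that the tabulated yaw rate suffices.

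For the coupled model, $(D_0)_{32}=-0.0313$. The sway–yaw block of $M^{-1}D_0$ has positive trace and determinant. Theorem 3(b) therefore applies: no choice of backstepping gains is safe for all limiters.

## 5. Conclusions

Clipping a station-keeping controller can fail in two ways. One axis can oscillate, and Theorems 1 and 2 give the exact rules that prevent this for all limiters or for all drag laws. The hull can also sustain a turn that carries the vessel away. No tuning of the controllers considered prevents this for all limiters when the surge and sway masses differ. Under the hypotheses of Theorem 5(b), the largest steady Munk moment is the exact yaw authority required.

The positive results concern set points, constant disturbances and the diagonal model. The escape construction uses slow actuators with unequal up and down rates, and we have not settled whether exactly equal rates permit escape for every such hull. The exact yaw threshold at high speed and the extension to moving references also remain open.
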